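# Heterogeneous-Agent Mirror Learning with a Learned Critic: A Sharp Threshold for Convergence in Cooperative MARL

Claude

*Autonomous unpublished manuscript*

## Abstract

*Heterogeneous-Agent Mirror Learning* (HAML) guarantees convergence to Nash equilibria in cooperative *multi-agent reinforcement learning* (MARL), provided that the joint policy is evaluated exactly before every update. In this paper, we remove that requirement. We prove that the convergence guarantees hold almost surely when the agents take full-size updates against an arbitrarily initialised *temporal-difference* (TD) critic, which may see only one transition per iteration. The game need not be generic, and its equilibria need not be isolated. The critic's entries may learn at different rates, and each rate may fluctuate over time by a factor $\Gamma\le 1/\gamma$, where $\gamma$ is the discount factor. This threshold is exact: for every $\Gamma>1/\gamma$, we construct a two-agent, two-state game in which no limit point is an equilibrium. The guarantees also survive arbitrary additional errors of size $o(1/\log k)$ at iteration $k$, and this rate is exact too. Finally, we give step-size rules that attain $\Gamma=1$ on a single trajectory, off-policy or on-policy.

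## 1 Introduction

Sequential policy updates have given cooperative MARL a family of algorithms that perform well and come with guarantees. After the introduction of HATRPO and HAPPO [2], Kuba et al. [1] placed both methods in the HAML template (see also [3]). Their Fundamental Theorem states that an algorithm of this form improves the joint return monotonically, that its value functions converge to a Nash value function, and that its limit points are Nash equilibria.

That theorem assumes that each iteration begins with the exact advantage function of the current joint policy. Implementations instead keep a critic, which is noisy and lags behind the policies. With one agent, the contraction of the Bellman operator absorbs such defects [4]. With several agents, the stage games have many equilibria of different values, and agent-by-agent improvement is not a contraction. A common remedy is to slow the actors until the critic is effectively exact, but this gives up the full-size updates that define HAML.

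In this paper, we show that neither exact evaluation nor slow actors are needed. Theorem 1 extends the Fundamental Theorem to asynchronous, sampled TD critics and to non-summable errors, and it reduces to the original statement when the critic is exact. Propositions 1 and 2 show that neither of its two thresholds can be moved. To our knowledge, no convergence guarantee for the HAML class was previously known with a critic that is updated by one sample per iteration.

## 2 Problem Formulations

We consider a finite cooperative Markov game $\langle\mathcal N,\mathcal S,\mathcal A,r,P,\gamma,d\rangle$ with $n$ agents, joint actions $\mathcal A=\prod_i\mathcal A^i$, discount $\gamma\in[0,1)$, and a positive initial distribution $d$. A policy of agent $i$ assigns to each state an element $\pi^i(s)$ of a nonempty polytope $\Delta^i\subseteq\mathcal P(\mathcal A^i)$. By default $\Delta^i$ is the whole simplex; a smaller polytope models a floor on action probabilities. A joint policy $\pi$ has value functions $V_\pi$ and $Q_\pi=r+\gamma PV_\pi$, and return $J(\pi)=\mathbb E_{s\sim d}V_\pi(s)$. It is a *Nash equilibrium* (NE) if no agent can raise $J$ alone within its policy class. All norms are maximum norms.

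A *table* is a vector $Q\in\mathbb R^{\mathcal S\times\mathcal A}$. We write $Q(s,\pi)=\mathbb E_{\mathbf a\sim\pi(s)}Q(s,\mathbf a)$ and
$$\mathrm{gap}^i(\pi,Q)=\max_{s}\max_{p\in\Delta^i}\big[Q(s,(p,\pi^{-i}))-Q(s,\pi)\big],\qquad \mathrm{gap}=\max_i\mathrm{gap}^i .$$
By Bellman optimality and the positivity of $d$, the policy $\pi$ is an NE exactly when $\mathrm{gap}(\pi,Q_\pi)=0$. We also use the performance difference identity
$$V_{\pi'}-V_\pi=(I-\gamma P_{\pi'})^{-1}\big[Q_\pi(\cdot,\pi')-Q_\pi(\cdot,\pi)\big].\tag{1}$$

A HAML algorithm [1] is specified by drifts $\mathfrak D^i$, neighbourhoods $\mathcal U^i_\pi$, and a sampling distribution $\beta_\pi$. A **sweep** from $\pi$, along a permutation $i_{1:n}$ and with tables $\hat Q^1,\dots,\hat Q^n$, starts at $\pi_{[0]}=\pi$. At stage $m$, it forms $\pi_{[m]}$ from $\pi_{[m-1]}$ by replacing the policy of agent $i=i_m$ with any maximiser $\hat\pi\in\mathcal U^i_\pi$ of
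$$\sum_s\beta_\pi(s)\Big[\hat Q^m\big(s,(\hat\pi,\pi_{[m-1]}^{-i})\big)-\hat Q^m\big(s,\pi_{[m-1]}\big)\Big]-\mathfrak D^i_{\pi,\hat Q^m}\big(\hat\pi\,\big|\,\pi_{[m-1]}^{i_{1:m-1}}\big).\tag{2}$$
We call the bracket the agent's *gain* at $s$. When every table is $Q_\pi$, this is the update of [1], with the drift already averaged over states. The sweep is *greedy* if there are no drifts and no constraints.

Let $\mathcal F_k$ be the history before sweep $k$, which determines the policy $\pi_k$ and the critic's table $Q_k$. The *perceived value* is $W_k(s)=Q_k(s,\pi_k)$. The **exact critic** is $Q_k=Q_{\pi_k}$. A **TD critic** keeps a vector $z_k\in\mathbb R^{\mathcal X}$ and sets
$$z_{k+1}(x)=(1-\alpha_k(x))\,z_k(x)+\alpha_k(x)\,Y_k(x).\tag{3}$$
The steps $\alpha_k(x)\in[0,1]$ are $\mathcal F_k$-measurable. The targets $Y_k$ are $\mathcal F_{k+1}$-measurable, and they and $z_0$ are bounded by a constant. With $\bar Y_k=\mathbb E[Y_k\mid\mathcal F_k]$, there are two types.

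* **Q-type:** $\mathcal X=\mathcal S\times\mathcal A$, $Q_k=z_k$, and $\bar Y_k=r+\gamma PW_k$. One transition provides the target $r(s,\mathbf a)+\gamma W_k(s')$.
* **V-type:** $\mathcal X=\mathcal S$, $Q_k=r+\gamma Pz_k$, and $\bar Y_k=W_k$. One transition with $\mathbf a\sim\pi_k(s)$ provides the target $r(s,\mathbf a)+\gamma z_k(s')$.

These sampled targets are automatically bounded by $\max\{\|z_0\|,\|r\|/(1-\gamma)\}$. An entry that is not updated has $\alpha_k(x)=0$ and needs no sample.

Although equilibria may form continua, their values cannot. The following Sard-type fact is proved in Appendix A.1.

**Lemma 1 (Finitely Many Nash Values).** *The set $\{V_\pi:\pi\text{ is an NE}\}$ is finite.*

## 3 The State of Affairs with Inexact Critics

Before reviewing the known guarantees, we describe two ways in which an apparently reasonable critic can defeat HAML.

### 3.1 Exact *vs.* Inexact Evaluation

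Q-learning converges whenever each entry's steps are non-summable and square-summable, with no relation required between different entries [4]. For HAML, this fails even when the steps of all entries are nearly equal.

**Proposition 1 (Trap of Imbalance).** *Let $\gamma\in(0,1)$ and $\Gamma>1/\gamma$. There are a game with two agents and two states, an initial pair $(\pi_0,Q_0)$, and numbers $h_k=\Theta(1/k)$ with the following property. For every sequence of permutations, there are adapted steps*
$$h_k\le\alpha_k(x)\le\Gamma h_k$$
*under which greedy sweeps on a Q-type critic, with noiseless targets $Y_k=\bar Y_k$, produce policies with no Nash limit point. The returns $J(\pi_k)$ do not converge.*

One might expect that errors which tend to zero are harmless. However, rare runs of unfavourable permutations allow small errors to accumulate.

**Proposition 2 (Trap of Slow Errors).** *There are a one-state game with three agents and a HAML algorithm with independent uniform permutations for which the following holds. Let $(\bar\varepsilon_k)$ be non-increasing with $\limsup_k\bar\varepsilon_k\log k>0$. Then there are deterministic tables $E_k$ with $\|E_k\|\le\bar\varepsilon_k$ such that, if sweep $k$ uses $Q_{\pi_k}+E_k$, almost surely $J(\pi_k)$ does not converge and some limit point is not an NE.*

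Both propositions are proved in Appendix A.

### 3.2 A Look at Existing Guarantees

**Sequential policy optimisation.** The convergence theorems of [1, 2, 3] use exact advantages. Le and Ta [5] bound the Nash gap of a randomly selected iterate of one sequential method. Zhao et al. [6] obtain rates for a variant in which agents condition on their predecessors' actions.

**Agent-by-agent dynamic programming.** The closest algorithm to ours is the multiagent optimistic policy iteration of Bertsekas [7], which combines greedy sweeps with partial evaluation. Its analysis uses the model and assumes that distinct deterministic policies have distinct values. Its asynchronous version also needs a monotone initial condition, because of the single-agent counterexamples of Williams and Baird [8]. Sampling noise does not preserve such a condition.

**Fictitious play.** Baudin and Laraki [9] prove convergence in identical-interest stochastic games, using the model to update the values of all states at a common rate. Sayin et al. [10] treat a synchronous, model-based scheme with a single controller. Both proofs show that the value estimates are almost monotone, and we follow that idea. They obtain it from summable error bounds, which are unavailable here.

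**Actor-critic methods.** Maheshwari et al. [11] analyse model-free learning in Markov potential games with actors that are slower than their critics. Donmez et al. [12] obtain approximate equilibria with two critics. These methods are decentralised, whereas we keep the centralised training of HAML. For one agent, Chen et al. [13] combine constant-step regularised mirror descent with one-step TD updates.

None of these results covers general HAML updates driven by a sampled, asynchronous critic. The next section does.

## 4 HAML with a Learned Critic

### 4.1 Setting up the Template

We first state what we need from the actors.

**Definition 1.** The attributes $(\mathfrak D,\mathcal U,\beta)$ are *regular* if $\beta_\pi$ is positive and continuous in $\pi$, the maximum of (2) is always attained, and the following hold.

* **(R1)** The drift is finite, non-negative, and zero at $\hat\pi=\pi^i$. For an agent with no predecessors, it is jointly continuous in $(\pi,\hat Q,\hat\pi)$, and its directional derivatives in $\hat\pi$ vanish at $\pi^i$.
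* **(R2)** $\pi^i\in\mathcal U^i_\pi$. For all $\pi,\hat\pi$, all sufficiently small $t>0$, and every sequence $\pi_j\to\pi$, the mixture $(1-t)\pi^i+t\hat\pi$ is a limit of points of $\mathcal U^i_{\pi_j}$.
* **(R3)** Resetting $\hat\pi\in\mathcal U^i_\pi$ to $\pi^i$ at one state keeps it in $\mathcal U^i_\pi$ and does not increase its drift.

These conditions make explicit what the proof in [1] uses. (R1) corresponds to its definition of a drift. (R2) holds for neighbourhoods that contain a ball and vary continuously. (R3) is the step by which that proof passes from improvement on average to improvement in each state.

Next, we measure how much the critic's learning rates fluctuate. A *clock* is a sequence $0=\tau_0<\tau_1<\cdots$ with $\tau_k\to\infty$ and $(\tau_{k+1}-\tau_k)\log k\to0$. A *window* is a sequence of index pairs $k_j\le m_j$, with $k_j\to\infty$, whose durations $t_j=\tau_{m_j}-\tau_{k_j}$ are bounded.

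**Definition 2.** The steps are *$\Gamma$-balanced*, for $\Gamma\in[1,\infty)$, if almost surely $\max_x\alpha_k(x)\log k\to0$ and there are a clock and numbers $\mu(x)>0$ such that, for every $x$ and every window,
$$\mu(x)\,t_j-o(1)\ \le\sum_{k_j\le l<m_j}\alpha_l(x)\ \le\ \Gamma\mu(x)\,t_j+o(1).\tag{4}$$

The base rates $\mu(x)$ may differ arbitrarily between entries. The factor $\Gamma$ limits only the variation of each rate over time.

> **Algorithm Template 1: HAML with a Learned Critic**
>
> Initialise $\pi_0$, and $z_0$ if the critic is TD, arbitrarily. For $k=0,1,\dots$:
> 1. Draw a permutation $i_{1:n}$.
> 2. Obtain $\pi_{k+1}$ by a sweep from $\pi_k$ with tables $\hat Q^1_k,\dots,\hat Q^n_k$ that approximate $Q_k$.
> 3. Obtain $Q_{k+1}$ by one step of (3), or by exact evaluation.

The errors $\varepsilon_k=\max_m\|\hat Q^m_k-Q_k\|$ may be biased and may depend on the permutation. Our **standing assumptions** are as follows.

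* The attributes are regular.
* For some $p_0>0$, every agent goes first with probability at least $p_0$ given $\mathcal F_k$.
* Almost surely, $\varepsilon_k\log k\to0$.
* The critic is exact, or it is a TD critic with $\Gamma$-balanced steps.

### 4.2 Theoretical Properties

With a learned critic, the perceived value can decrease. We control the speed at which it does so.

**Definition 3.** A bounded sequence $(y_k)$ *falls at rate at most* $\lambda\ge0$ if $y_{m_j}-y_{k_j}\ge-\lambda t_j-o(1)$ on every window.

The difficulty is that the policy can change completely between two critic updates. It could therefore sit on each entry just as that entry is lowered, so that $W_k$ collects the decrements of many entries. The following lemma, proved in Appendix B, rules this out.

**Lemma 2 (No Ratchet).** *For a TD critic under the standing assumptions, the following holds almost surely for every $\lambda\ge0$. If every entry of $Q_k$ falls at rate at most $\lambda$, then so does every entry of $W_k$.*

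In the other direction, we show that the critic turns a fall of $W_k$ at rate $\lambda>0$ into a strictly slower fall of $Q_k$ whenever $\gamma\Gamma\le1$. No positive rate can then sustain itself, which leads to our main result.

**Theorem 1 (The Fundamental Theorem of HAML with a Learned Critic).** *Run Algorithm Template 1 under the standing assumptions. For a TD critic, suppose that $\gamma\Gamma\le1$. Then, almost surely, the policies have the following properties.*

1. *They improve up to the evaluation error $e_k=\max_m\|\hat Q^m_k-Q_{\pi_k}\|$, which vanishes:*
$$J(\pi_{k+1})\ge J(\pi_k)-\frac{2n\,e_k}{1-\gamma},\qquad e_k\to0 .$$
2. *Their value functions converge to a Nash value function: $V_{\pi_k}\to V^{\mathrm{NE}}$.*
3. *Their returns converge to the corresponding Nash return: $J(\pi_k)\to J^{\mathrm{NE}}$.*
4. *Each of their limit points is a Nash equilibrium.*

The proof is in Appendix C. With the exact critic and $\varepsilon_k=0$, we have $e_k=0$ and recover all four properties of [1, Theorem 1]. By Proposition 1, the condition $\gamma\Gamma\le1$ cannot be relaxed for any $\gamma\in(0,1)$. By Proposition 2, no non-increasing error bound that fails to be $o(1/\log k)$ is sufficient.

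Several tools in the proof are classical. Balance conditions for asynchronous updates go back to Borkar [14], and steps of size $o(1/\log k)$ are standard for bounded noise [15]. Excluding oscillation across non-critical levels follows [16, 17], and differentiating along semialgebraic curves is standard in tame optimisation [17]. Our contribution lies in Lemma 2, in the contraction of falling rates, and in the matching counterexamples.

### 4.3 Existing Actors: HAA2C, HATRPO and HAPPO

Greedy sweeps, which are the idealised updates of HAA2C and HADDPG [1], are regular. So is HATRPO, and so are Euclidean drifts. HAPPO is regular when action probabilities have a positive floor, in which case equilibria are understood within that policy class. Appendix D checks these claims. We make no claim for HAPPO without a floor, since its probability ratio is undefined on the boundary of the simplex. In a model-free implementation, $\beta_\pi$ can be taken to be uniform.

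### 4.4 New Instances: Learning from a Single Trajectory

Suppose that one $\mathcal F_k$-measurable entry $x_k$ is updated per iteration. Fix $\vartheta\in(0,1]$, and let $h_k=(k+1)^{-\vartheta}$ and $\tau_k=\sum_{l<k}h_l$.

**Proposition 3 (Balanced Sampling).** *The steps are $1$-balanced in each of the following cases.*

*(a) The sequence $(x_k)$ is an irreducible, time-homogeneous Markov chain on $\mathcal X$. The step $\alpha_k(x_k)$ is always $h_k$, or always $N_k(x_k)^{-\vartheta}$, where $N_k(x)=\#\{l\le k:x_l=x\}$.*

*(b) There are $H$ and $c>0$ such that $\Pr(x\in\{x_{k+1},\dots,x_{k+H}\}\mid\mathcal F_k)\ge c$ for all $k,x$. The step is the clock time elapsed since the previous visit $k'$ to $x_k$ (with $k'=-1$ if there is none):*
$$\alpha_k(x_k)=\min\{1,\tau_{k+1}-\tau_{k'+1}\}.$$

The proof is in Appendix D. Since $\Gamma=1$, Theorem 1 applies to the following algorithms for every discount factor.

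**Off-policy HAML** feeds a Q-type critic from one trajectory of a fixed behaviour policy whose state-action chain is irreducible. By (a), ordinary step sizes suffice.

**On-policy HAML** lets the behaviour follow the current policies, with exploration that gives every joint action a probability bounded below. The coverage in (b) holds if every state can be reached from every other. It also holds in any game if the trajectory restarts from $d$ with a fixed positive probability at each step. Both this algorithm and the previous one use one transition per sweep.

**HAML without a joint table** uses a V-type critic with rule (b), and drifts that do not depend on the table. Agent $i=i_m$ then needs only the numbers $Q_k(s,(a^i,\pi^{-i}_{[m-1]}))$. Given a simulator, it estimates each by averaging $B_k$ fresh samples of $r+\gamma z_k(s')$. Adding the estimation errors to $Q_k$ defines $\hat Q^m_k$. Hoeffding's inequality and the Borel–Cantelli lemma give $\varepsilon_k=O(\sqrt{\log k/B_k})$ almost surely, so $B_k/\log^3k\to\infty$ suffices. The memory used is $O(|\mathcal S|\sum_i|\mathcal A^i|)$.

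## 5 Conclusion

We showed that the convergence guarantees of HAML do not depend on exact policy evaluation. One TD update per sweep is enough when learning rates fluctuate by a factor of at most $1/\gamma$ and the remaining errors are $o(1/\log k)$. Both thresholds are exact. Our results are asymptotic and tabular. As in [1], they identify the limit points of the policies without asserting that there is only one. Finite-sample bounds and function approximation are not addressed here.

## A Proofs of Preliminary Results

We use two facts about a semialgebraic set $Z\subseteq\mathbb R^N$ [18, Chapters 2 and 8].

* **Components.** $Z$ has finitely many connected components. Any two points of a component are joined in $Z$ by a continuous path that is differentiable outside a finite set.
* **Curve selection.** For every point $z$ in the closure of $Z$, there is an analytic curve $(z_t)_{t\in(-1,1)}$ with $z_0=z$ and $z_t\in Z$ for $t\in(0,1)$.

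### A.1 Proof of Lemma 1

The map $\pi\mapsto Q_\pi$ is rational, so the set of equilibria is semialgebraic. Let $(\pi_t)$ be a path in it as above, and let $u$ be an interior point of differentiability. For each $i$ and $s$, the function $t\mapsto Q_{\pi_u}(s,(\pi_t^i,\pi_u^{-i}))$ is maximal at $t=u$, so its derivative there is zero. By multilinearity, these derivatives sum to the derivative of $t\mapsto Q_{\pi_u}(s,\pi_t)$. Identity (1) then shows that $V_{\pi_t}$ has zero derivative at $u$. Hence $V_\pi$ is constant on each of the finitely many components. ∎

### A.2 Proof of Proposition 1

Each state carries a staircase of joint actions with decreasing rewards. While the table is falling, slightly faster updates near the current joint action push the agents down the staircase, and this keeps the table falling. The two states take turns, and each restarts the other.

**Step 1: constants.** Let $\omega=1-\gamma$. Since $\Gamma-1>\omega/\gamma$, we can fix $\theta\in(0,1)$ and $c>\omega/\gamma$ with $(1+\theta)^2c\le\Gamma-1$. We then fix $g,U,\eta>0$ such that
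$$c\int_0^U\gamma e^{-(\omega+g)u}\,du\ge1+2\eta .$$
We choose a large $T$, then a large even integer $N$, and then a large integer $M$.

The states are $1,2$, and $d$ is uniform. Whatever the actions, the state switches with probability $\kappa=T^{-2}$. Let $P$ denote this $2\times2$ matrix. The clock cuts each interval $[iT,(i+1)T)$, $i\ge0$, into $M2^i$ equal steps $h_k=\tau_{k+1}-\tau_k$. Thus $h_k=\Theta(1/k)$ and $h_k\le h_0=T/M$.

The *descents* of state $s$ are the half-open intervals of length $5T$ that start at the times $3T(s-1)+6Ti$, $i\ge0$. At local time $t\in[0,5T)$ of a descent, define the speed and the depth by
$$v(t)=\min\{1,T^{-3}e^{gt}\},\qquad D_s=\int_0^tv(u)\,du .$$
Outside its descents, $D_s=0$. For large $T$, we have $v=1$ on $[T,5T)$, so the final depth $\bar D$ lies in $[4T,5T]$. Put $\delta=\bar D/N$.

Both agents have actions $0,\dots,N/2$. The staircase $\mathbf a_0,\dots,\mathbf a_N$ is given by $\mathbf a_{2i}=(i,i)$ and $\mathbf a_{2i+1}=(i+1,i)$. The only other staircase points reachable from $\mathbf a_j$ by one agent are $\mathbf a_{j\pm1}$, and different agents control these two moves. Let $r(s,\mathbf a_j)=-j\delta$, and let all other rewards be $-(N+8)\delta$. The agents start at $\mathbf a_0$ in both states, and they keep their action whenever it is a best response.

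**Step 2: the tables.** We first define the tables, and verify in Step 5 that they obey (3). Let $\phi(u)=(1+\theta)\min\{3,\max\{0,u\}\}$. If $\tau_k$ lies in a descent of $s$, put $X=D_s(\tau_k)/\delta$ and $X^+=D_s(\tau_{k+1}-)/\delta$, and let
$$I_k(s,\mathbf a_j)=\phi(X^+-j)-\phi(X-j).$$
In all other cases, let $I_k(s,\mathbf a)=0$. Starting from $B_0=0$ and $y_0=\omega^{-1}\mathbf 1$, define
$$B_{k+1}=(1-h_k)B_k+I_k,\qquad Q_k(s,\mathbf a)=y_k(s)+r(s,\mathbf a)-\delta B_k(s,\mathbf a),$$
$$y_{k+1}=y_k-h_kf_k,\qquad f_k=y_k-\gamma PW_k .$$
The greedy policies do not depend on $y_k$.

A descent adds at most $6$ to an entry of $B$, and the pause that follows multiplies the entry by at most $e^{-T}$. Hence $0\le B_k\le7$, and $B_k(s,\cdot)\le7e^{-T}$ at the start of a descent of $s$. In particular, the agents never leave the staircase.

If $X-j\le3$ during a descent, all additions to entry $j$ in that descent occurred within the last $3\delta T^3+h_0$ time units. Therefore
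$$|B_k(s,\mathbf a_j)-\phi(X-j)|\le7e^{-T}+6(3\delta T^3+h_0)\le\theta/4 .$$
It follows that, during a descent,
$$Q_k(s,\mathbf a_{j+1})-Q_k(s,\mathbf a_j)\ \begin{cases}<0&\text{if }X-j\le0,\\>0&\text{if }1\le X-j\le3.\end{cases}\tag{5}$$

**Step 3: the policies.** Take $h_0\le\delta$, so that $X$ grows by at most $1$ per iteration. We claim that, throughout a descent, $\pi_k(s)=\mathbf a_j$ with $X-j\in(-1,2]$. This holds at the start if $j=0$.

By (5), a move to $j+1$ requires $X-j>0$. Within the claimed range, a move to $j-1$ requires $X-j<0$. If $X-j\in[1,2]$, then $j<N$, and the move to $j+1$ occurs during the sweep in either order. Thus $X-j\in(-1,1]$ after the sweep, which proves the claim by induction.

Two time units after a descent ends, $B_k(s,\cdot)\le7e^{-2}<1$, so $Q_k(s,\mathbf a_j)$ is strictly decreasing in $j$. Each sweep then lowers $j$ until $j=0$. If $(N+2)h_0\le1$, the agents are back at $\mathbf a_0$ three time units after the descent ends. They stay there until the next descent.

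Define $G(t)=y_k-W_k$ on $[\tau_k,\tau_{k+1})$, so that $G_s=\delta(j+B_k(s,\mathbf a_j))$. We have shown that $|G_s-D_s|\le10\delta$, except during the three time units after each descent of $s$. During those, $|G_s-D_s|\le6T$.

**Step 4: the table falls during every descent.** The sequence $(y_k)$ is the Euler scheme for $\dot y=-f$, where $f=(I-\gamma P)y+\gamma PG$. Its error is multiplied by at most $1-\omega h_k$ and increased by $O(h_k^2)$ at each step. Hence $f_k=f(\tau_k)+O(h_0)$ uniformly in $k$, with a constant depending only on $T$ and $\gamma$. With $K(u)=\gamma Pe^{-(I-\gamma P)u}$, solving the equation gives
$$f(t)=e^{-\omega t}\mathbf 1+\gamma PG(t)+\int_0^tK'(t-u)G(u)\,du .\tag{6}$$
Write $G=D+(G-D)$. After integration by parts, $D$ contributes $\int_{[0,t]}K(t-u)\,dD(u)$ to (6).

The diagonal entry $K_+$ and the off-diagonal entry $K_-$ of $K$ are
$$K_\pm(u)=\tfrac\gamma2e^{-\omega u}\big(1\pm(1-2\kappa)e^{-2\kappa\gamma u}\big)\ge0 .$$
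They satisfy $\gamma\kappa e^{-\omega u}\le K_-(u)\le\kappa/\omega$. From $K'=-(I-\gamma P)K$, we get $|K_-'|\le2\kappa/\omega$ and $\|K'(u)\|\le2e^{-\omega u}$. Also, $K_+(u)\to\gamma e^{-\omega u}$ uniformly as $T\to\infty$.

Consider $f_s$ at local time $t$ of a descent of $s$. The first term of (6) and all increases of $D$ contribute non-negatively. For large $T$, they contribute at least $(1+\eta)v(t)/c$, for the following reasons.

* If $t\ge U$, the current descent contributes at least $v(t)\int_0^UK_+(u)e^{-gu}du$, because $v(t-u)\ge v(t)e^{-gu}$.
* If $t<U$, then $v(t)\le T^{-3}e^{gU}$. The other state has descended at unit speed during the last time unit, which contributes at least $\gamma e^{-1}T^{-2}$. In the very first descent, the first term of (6) contributes at least $e^{-U}$ instead.

The remaining terms come from $G-D$ and from the jumps of $D$ at the ends of descents.

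* The ends at local times at most $-T$, together with their three exceptional time units, contribute $O(Te^{-\omega T})=o(T^{-3})$.
* The only other end is at local time $2T$ and belongs to the other state. It contributes $O(\kappa T)=o(1)$, and only at times when $v(t)=1$.
* The rest of $G-D$ contributes at most $10\delta(1+2/\omega)$ in absolute value.

Since $v\ge T^{-3}$, choosing $T$, $N$ and $M$ in turn gives
$$f_k(s)-7\delta\ge v(t)/c\tag{7}$$
whenever $\tau_k$ is at local time $t$ of a descent of $s$.

**Step 5: the steps.** We have $\bar Y_k-Q_k=-(f_k-\delta B_k)$ and $Q_{k+1}-Q_k=-h_k(f_k-\delta B_k)-\delta I_k$. Thus (3) holds with $Y_k=\bar Y_k$ and
$$\alpha_k=h_k+\frac{\delta I_k}{f_k-\delta B_k},$$
where the fraction is read as zero if $I_k=0$. For small $h_0$, we have $\delta I_k\le(1+\theta)e^{gh_0}v(t)h_k\le(1+\theta)^2v(t)h_k$. By (7),
$$h_k\le\alpha_k\le\big(1+(1+\theta)^2c\big)h_k\le\Gamma h_k\le1 .$$

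**Step 6: failure.** After time $T+1$, some state is always in a descent with $D_s\ge1$. The policy there is $\mathbf a_j$ with $j\ge1/\delta-2\ge1$. Transitions do not depend on actions, so moving to $\mathbf a_{j-1}$ is a profitable unilateral deviation. There are finitely many deterministic policies, and therefore no limit point is an NE.

Finally, $-2\omega J(\pi_k)$ is within $4\delta$ of $(D_1+D_2)(\tau_k)$ outside the exceptional intervals. This sum drops by $4T-O(1)$ or more across each of them, so $J(\pi_k)$ does not converge. ∎

### A.3 Proof of Proposition 2

The example uses a cycle of indifferent moves, in the spirit of Powell [19]. Actions are binary, and $r=a^3a^1+(1-a^3)a^2$. Let $u,v,w$ be the three agents' probabilities of action $1$. Agents 1 and 2 have the drifts $\frac12(\hat u-u)^2$ and $\frac12(\hat v-v)^2$. Agent 3 has no drift, and there are no constraints. Since there is one state, $Q_\pi$ differs from $r$ by a constant.

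Choose $c\in(0,1]$ and infinitely many large $K$, each at least twice the previous one, with $\bar\varepsilon_K\ge4c/\log K$. For each such $K$, put $b=c/\log K$ and $L=\lfloor\frac14\log K\rfloor$. Fill $(K/2,K]$ with $\Theta(K/\log K)$ disjoint blocks of the following form, and put $E_k=0$ elsewhere.

* For the first $\lceil1/b\rceil+1$ iterations, $E_k=b(a^1+a^2+2a^3)$.
* For the next $L$ iterations, $E_k=b(-a^1-a^2\mp2a^3)$, where the sign alternates and starts with $-$.

Then $\|E_k\|\le4b\le\bar\varepsilon_k$. In the first part, $u$ and $v$ rise by at least $b$ per sweep until they reach $1$. That part therefore ends at $(1,1,1)$, whatever the permutations.

Suppose that the permutations in the second part alternate between $(2,3,1)$ and $(1,3,2)$. From $(\ell,\ell,1)$, agent 2 moves to $\ell-b$. Agent 3 then sees the slope $b-2b<0$ and chooses $w=0$, after which agent 1 moves to $\ell-b$. The next sweep is symmetric and restores $w=1$. The block thus ends with $u=v=1-Lb$.

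This pattern has probability $6^{-L}\ge K^{-1/2}$, independently across blocks. The probability that no block in $(K/2,K]$ has it is at most $\exp(-\Omega(\sqrt K/\log K))$, which is summable. Almost surely, the expected reward therefore has both $1$ and $1-c/4$ as limit points. Some limit policy has $u=v=1-c/4$ and $w\in\{0,1\}$, and this policy is not an NE. ∎

## B Proof of the *No Ratchet* Lemma

Throughout, $R>0$ is a constant that bounds $Q_k$ and, for a TD critic, $z_k$ and $Y_k$. We write $\mathrm{gap}_k=\mathrm{gap}(\pi_k,Q_k)$ and $L_k=\sum_sW_k(s)$.

**Lemma 3.** *Suppose that the attributes are regular.*

*(a) In a sweep, every agent's gain is non-negative at every state.*

*(b) For every $\eta>0$ there is $c(\eta)>0$ with the following property. If agent $i$ goes first, $\|\hat Q^1\|\le R+1$, and $\mathrm{gap}^i(\pi,\hat Q^1)\ge\eta/2$, then its gains sum over states to at least $c(\eta)$.*

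*Proof.* (a) This is the resetting argument of [1]. If the gain at $s$ were negative, resetting at $s$ would strictly increase (2), by (R3).

(b) By (a) and (R1), the sum of the gains is at least the maximum of (2). Suppose that this maximum tends to zero along pairs $(\pi_j,\hat Q_j)$ that satisfy the hypotheses for the same agent $i$. Pass to a limit $(\pi,\hat Q)$, so that $\mathrm{gap}^i(\pi,\hat Q)\ge\eta/2$.

Let $\hat\pi$ be a best response in every state. By (R1), the limiting objective at $(1-t)\pi^i+t\hat\pi$ is at least $\frac12t\eta\min_s\beta_\pi(s)-o(t)$. Fix a small $t$ for which this is positive and (R2) applies. Continuity and (R2) give feasible points for $(\pi_j,\hat Q_j)$ whose objectives have a positive limit. This is a contradiction. ∎

Let $g_k(s)\ge0$ be the gain of the first agent in sweep $k$. Telescoping over the sweep and using Lemma 3(a), we obtain
$$Q_k(s,\pi_{k+1})-Q_k(s,\pi_k)\ge g_k(s)-2n\varepsilon_k .\tag{8}$$
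Consequently, almost surely,
$$W_{k+1}(s)-W_k(s)\ge g_k(s)-\xi_k,\qquad \xi_k\log k\to0 .\tag{9}$$
For the exact critic, this follows from (1) with $\xi_k=2n\varepsilon_k/(1-\gamma)$. For a TD critic, it holds with $\xi_k=2n\varepsilon_k+2R\max_x\alpha_k(x)$.

Call iteration $k$ *lucky* if its first agent is the lowest-numbered one that attains $\mathrm{gap}_k$. Given $\mathcal F_k$, this has probability at least $p_0$. Changing a table by $\varepsilon_k$ changes each gap by at most $2\varepsilon_k$. Hence, for every $\eta>0$ and all large $k$,
$$k\text{ is lucky and }\mathrm{gap}_k\ge\eta\quad\Longrightarrow\quad L_{k+1}-L_k\ge c(\eta)-|\mathcal S|\xi_k .\tag{10}$$

**Lemma 4.** *Almost surely, every large $k$ has an earlier index $k^-<k$ such that $k-k^-=O(\log k)$, $\mathrm{gap}_{k^-}\to0$, and*
$$W_k(s)\ge W_l(s)-o(1)\quad\text{uniformly over }k^-\le l\le k .\tag{11}$$
*For a TD critic, we also have $\tau_k-\tau_{k^-}\to0$ and $\|Q_k-Q_{k^-}\|\to0$.*

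*Proof.* Let $\ell_k=\lceil(4/p_0)\log k\rceil$, and let $N_k$ count the lucky iterations in $[k-\ell_k,k)$. Then $\mathbb E\,2^{-N_k}\le(1-p_0/2)^{\ell_k}\le k^{-2}$, so $N_k\to\infty$ almost surely.

Let $k^-$ minimise the gap over this interval. The sum of $\xi_l$ over the interval tends to zero, so (9) gives (11). The two TD statements follow in the same way, because the clock increments and the steps are $o(1/\log k)$.

If $\mathrm{gap}_{k^-}\ge\eta$ for infinitely many $k$, then (9) and (10) give $2R|\mathcal S|\ge L_k-L_{k-\ell_k}\ge c(\eta)N_k-o(1)$ for those $k$. This is impossible. ∎

The next lemma concerns one-shot games. For $q\in\mathbb R^{\mathcal A}$ and $p\in\prod_i\Delta^i$, write $q(p)$ for the expected common payoff.

**Lemma 5.** *For every $q_0\in\mathbb R^{\mathcal A}$ and $v_0\in\mathbb R$, there is $\varrho>0$ with the following property. If $p$ is an equilibrium of $q$, $\|q-q_0\|\le\varrho$, and $|q(p)-v_0|\le\varrho$, then*
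$$q(p)-v_0\ge\min_{\mathbf a}\,[q(\mathbf a)-q_0(\mathbf a)] .$$

*Proof.* Let $Z$ be the semialgebraic set of pairs $(q,p)$ such that $p$ is an equilibrium of $q$ and the displayed inequality fails. If the lemma is false, compactness gives a point $(q_0,\bar p)$ in the closure of $Z$ with $q_0(\bar p)=v_0$. Take an analytic curve $(q_t,p_t)$ that starts at this point and lies in $Z$ for $t\in(0,1)$.

For such $t$ and each $i$, the function $u\mapsto q_t(p_u^i,p_t^{-i})$ has an interior maximum at $u=t$. Therefore
$$\frac d{dt}\,q_t(p_t)=\dot q_t(p_t)\ge\min_{\mathbf a}\dot q_t(\mathbf a).$$
By analyticity, a single $\mathbf a^*$ attains this minimum for all small $t>0$. Integrating gives $q_t(p_t)-v_0\ge q_t(\mathbf a^*)-q_0(\mathbf a^*)$, which contradicts $(q_t,p_t)\in Z$. ∎

*Proof of Lemma 2.* Fix an outcome on which (4) and Lemma 4 hold. By (3) and (4), on every window,
$$\|Q_{m_j}-Q_{k_j}\|\le Ct_j+o(1),\qquad C=2R\Gamma\max_x\mu(x).\tag{12}$$
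Fix $s$, and write $w_k=W_k(s)$. Suppose that $w_k$ does not fall at rate at most $\lambda$. Durations are bounded, so there are $\eta>0$, $\lambda'>\lambda$, and a window with
$$w_{m_j}-w_{k_j}+\lambda't_j\le-\eta\quad\text{for all }j .$$
Let $l_j$ maximise $w_l+\lambda'\tau_l$ over $[k_j,m_j]$. Then
$$w_l\le w_{l_j}-\lambda'(\tau_l-\tau_{l_j})\ \text{ for }l_j\le l\le m_j,\qquad w_{m_j}\le w_{l_j}-\eta .\tag{13}$$
Along a subsequence, $(Q_{l_j}(s,\cdot),w_{l_j})\to(q_0,v_0)$. Take $\varrho$ from Lemma 5, and fix $0<h<\min\{\eta,\varrho,\varrho\lambda'/C\}$.

Let $b_j$ be the first index after $l_j$ with $w_{b_j}\le v_0-h$. By (13), it exists and is at most $m_j$ for large $j$. Put $c_j=b_j^-$. If $c_j\le l_j$ infinitely often, (11) would give $w_{b_j}\ge v_0-o(1)$ along those $j$, which is false. So $l_j<c_j<b_j$ for large $j$, and
$$v_0-h<w_{c_j}\le w_{b_j}+o(1)\le v_0-h+o(1).$$
By (13), $\tau_{c_j}-\tau_{l_j}\le h/\lambda'+o(1)$.

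Along a further subsequence, $(Q_{c_j}(s,\cdot),\pi_{c_j}(s))\to(q,p)$. By Lemma 4, $p$ is an equilibrium of $q$, and its value is $q(p)=v_0-h$. By (12), $\|q-q_0\|\le Ch/\lambda'<\varrho$. The entries of $Q_k$ fall at rate at most $\lambda$, so
$$\min_{\mathbf a}\,[q(\mathbf a)-q_0(\mathbf a)]\ge-\lambda h/\lambda'>-h=q(p)-v_0 .$$
This contradicts Lemma 5. ∎

## C Proof of Theorem 1

**Lemma 6.** *For a TD critic with $\Gamma$-balanced steps, the following hold almost surely for every $x$.*

*(a) If $\bar Y_k(x)$ falls at rate at most $\lambda$, where $\lambda>0$, then $z_k(x)$ falls at rate at most some $\lambda''<\Gamma\lambda$.*

*(b) Let $m_j\to\infty$. If $\bar Y_{l_j}(x)\to y$ for every window $(l_j,m_j)$ with these right endpoints, then $z_{m_j}(x)\to y$.*

*Proof.* We drop $x$ from the notation, and first remove the noise $\zeta_k=Y_k-\bar Y_k$. By Hoeffding's lemma, for fixed $k$ and $\sigma\in\mathbb R$, the process
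$$\exp\Big(\sigma\sum_{k\le l<m}\alpha_l\zeta_l-2R^2\sigma^2\sum_{k\le l<m}\alpha_l^2\Big),\qquad m\ge k,$$
is a supermartingale. By Ville's inequality, it ever reaches $k^2$ with probability at most $k^{-2}$. Take $\sigma=\pm N\log k$. Almost surely, for every integer $N\ge1$, all large $k$, and all $m\ge k$,
$$\Big|\sum_{k\le l<m}\alpha_l\zeta_l\Big|\le\frac2N+2R^2N\,\sup_{l\ge k}(\alpha_l\log l)\sum_{k\le l<m}\alpha_l .\tag{14}$$
Hence the left side tends to zero on every window.

For $u>0$, let $k(u)$ be the first index with $\tau_{k(u)}\ge\tau_k-u$. Then $\tau_k-\tau_{k(u)}\to u$, and (4) gives
$$\prod_{k(u)\le l<k}(1-\alpha_l)\le e^{-\mu u}+o(1).\tag{15}$$
Let $\tilde z_k$ follow (3) from $z_0$ with the targets $\bar Y_k$. Unroll $z_k-\tilde z_k$ back to $k(u)$ and sum by parts. This gives
$$|z_k-\tilde z_k|\le2R\prod_{k(u)\le l<k}(1-\alpha_l)+\max_{k(u)\le l<k}\Big|\sum_{l\le i<k}\alpha_i\zeta_i\Big|\le2Re^{-\mu u}+o(1).$$
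Since $u$ is arbitrary, $z_k-\tilde z_k\to0$. It suffices to prove both claims for $\tilde z_k$.

The number $\tilde z_k$ is a convex combination of $z_0$ and the $\bar Y_l$, $l<k$. Give $\bar Y_l$ the *age* $\tau_k-\tau_l$, and give $z_0$ infinite age. The total weight of the ages above $u$ is the product in (15). In (b), the terms of age at most $u$ converge to $y$ uniformly, so letting $u\to\infty$ proves (b).

For (a), put $u_0=2R/\lambda$. The hypothesis and the bound $R$ show that a term of age $u$ exceeds $\bar Y_k$ by at most $\lambda\min\{u,u_0\}+o(1)$, uniformly over the terms. Averaging, and using (15) with bounded convergence, we obtain
$$\limsup_k(\tilde z_k-\bar Y_k)\le\lambda\int_0^{u_0}e^{-\mu u}du=\frac\lambda\mu\big(1-e^{-\mu u_0}\big).$$
Now $\tilde z_{m_j}-\tilde z_{k_j}=-\sum_{k_j\le l<m_j}\alpha_l(\tilde z_l-\bar Y_l)$. The upper bound in (4) gives (a) with $\lambda''=\Gamma\lambda(1-e^{-\mu u_0})$. ∎

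*Proof of Theorem 1.* We work on the almost-sure event on which the preceding lemmas hold.

**Step 1: the perceived value stops falling.** Consider a TD critic. Let $\lambda^*$ be the infimum of those $\lambda\ge0$ for which all entries of $Q_k$ fall at rate at most $\lambda$. It is finite by (12), and it is attained because windows have bounded durations. By Lemma 2, $W_k$ falls at rate at most $\lambda^*$. Suppose that $\lambda^*>0$.

* For a Q-type critic, $\bar Y_k=r+\gamma PW_k$ falls at rate at most $\gamma\lambda^*\le\lambda^*/\Gamma$. By Lemma 6(a), each entry of $Q_k$ falls at a rate below $\lambda^*$.
* For a V-type critic, Lemma 6(a) shows that $z_k$ falls at some rate $\lambda''<\Gamma\lambda^*$. Then $Q_k=r+\gamma Pz_k$ falls at rate at most $\gamma\lambda''\le\lambda''/\Gamma<\lambda^*$.

Both cases contradict the definition of $\lambda^*$. Hence $W_k$ falls at rate zero.

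We now treat all critics together. Given $m_j\to\infty$, call a sequence $l_j\le m_j$ *close* to $m_j$ if $(l_j,m_j)$ is a window (for a TD critic), or if $l_j\ge m_j^-$ (for the exact critic). In both cases, $m_j^-$ is close to $m_j$. By the above, or by (11),
$$W_{m_j}(s)\ge W_{l_j}(s)-o(1)\quad\text{for all }s\text{ and all close }l_j .\tag{16}$$

**Step 2: settled limits are Nash values.** Call $m_j\to\infty$ *settled* if $L_{l_j}\ge L_{m_j}-o(1)$ for every close $l_j$.

*Claim.* If $m_j$ is settled and $W_{m_j}\to w$, then $Q_{m_j}\to r+\gamma Pw$, and $w$ is a Nash value function.

*Proof of Claim.* For close $l_j$, every coordinate of $W_{m_j}-W_{l_j}$ is at least $-o(1)$ by (16), and their sum is at most $o(1)$. Hence $W_{l_j}\to w$. It follows that $Q_{m_j}$ and $Q_{m_j^-}$ both tend to $Q^*=r+\gamma Pw$. For a TD critic, this uses Lemmas 6(b) and 4. For the exact critic, it follows from $Q_k=r+\gamma PW_k$.

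Let $\bar\pi$ be a limit point of $\pi_{m_j^-}$. Then $w=Q^*(\cdot,\bar\pi)$, which is the Bellman equation of $\bar\pi$. Thus $w=V_{\bar\pi}$ and $Q^*=Q_{\bar\pi}$. By Lemma 4, $\mathrm{gap}(\bar\pi,Q_{\bar\pi})=0$, which proves the claim.

**Step 3: convergence of the critic.** Suppose that $\liminf L_k<\ell<\ell'<\limsup L_k$. Choose $k_j\to\infty$ with $L_{k_j}\ge\ell'$, and let $m_j$ be the first later index with $L_{m_j}\le\ell$. By (9), $L_{m_j}\to\ell$.

Every close $l_j$ eventually exceeds $k_j$. Otherwise $k_j$ would itself be close along a subsequence, contradicting (16). By the choice of $m_j$, we then have $L_{l_j}\ge L_{m_j}$, so $m_j$ is settled. The Claim, applied to a subsequence, shows that $\ell=\sum_sV_{\bar\pi}(s)$ for some NE $\bar\pi$. This holds for a whole interval of values $\ell$, which contradicts Lemma 1.

Hence $L_k$ converges, and every sequence $m_j\to\infty$ is settled. All limit points of $W_k$ therefore lie in the finite set of Lemma 1. Moreover, (9) and $L_{k+1}-L_k\to0$ give $W_{k+1}-W_k\to0$. A bounded sequence with vanishing increments and finitely many limit points converges. Thus
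$$W_k\to V^{\mathrm{NE}},\qquad Q_k\to r+\gamma PV^{\mathrm{NE}}$$
for some Nash value function $V^{\mathrm{NE}}$.

**Step 4: Properties 2, 3 and 4.** Fix a rational $\eta>0$. On the event that $\mathrm{gap}_k\ge\eta$ infinitely often, Lévy's conditional Borel–Cantelli lemma shows that infinitely many of those iterations are lucky, almost surely. By (10), this contradicts the convergence of $L_k$. Hence $\mathrm{gap}_k\to0$ almost surely.

Every limit point $\bar\pi$ of $(\pi_k)$ therefore satisfies
$$V^{\mathrm{NE}}=(r+\gamma PV^{\mathrm{NE}})(\cdot,\bar\pi),\qquad\mathrm{gap}(\bar\pi,\,r+\gamma PV^{\mathrm{NE}})=0 .$$
So $\bar\pi$ is an NE with $V_{\bar\pi}=V^{\mathrm{NE}}$, which is Property 4. Properties 2 and 3 follow from compactness and the continuity of $\pi\mapsto V_\pi$.

**Step 5: Property 1.** The derivation of (8), with $Q_{\pi_k}$ in place of $Q_k$, gives $Q_{\pi_k}(s,\pi_{k+1})-V_{\pi_k}(s)\ge-2ne_k$. Identity (1) yields the stated inequality. Finally, $e_k\le\varepsilon_k+\|Q_k-Q_{\pi_k}\|\to0$, because $Q_k$ and $Q_{\pi_k}$ have the same limit. ∎

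## D Casting the Instances in the Template

### D.1 Regularity of the Actors

Definition 1 is immediate for greedy sweeps, and for unconstrained updates whose drift is a positive multiple of $\sum_s\beta_\pi(s)\|\hat\pi(s)-\pi^i(s)\|_2^2$.

HATRPO has no drift, and its neighbourhood is
$$\mathcal U^i_\pi=\Big\{\hat\pi:\sum_s\beta_\pi(s)\,\mathrm{KL}\big(\pi^i(s)\,\|\,\hat\pi(s)\big)\le\delta\Big\}.$$
This set is compact, by lower semicontinuity of KL, and it is closed under resetting. Since $\mathrm{KL}(p\,\|\,(1-t)p+tq)\le-\log(1-t)$, it contains every mixture with $t\le1-e^{-\delta}$, whatever $\pi$ is. This gives (R2).

For HAPPO, we use the decomposition from [1]. Let $\rho=\hat\pi(a^i|s)/\pi^i(a^i|s)$. Let $A$ be $\hat Q(s,\cdot)$ averaged over the successors' actions, minus $\hat Q(s,\pi)$. Then
$$\min\{\rho A,\ \mathrm{clip}(\rho)A\}=\rho A-\big[(\rho-\mathrm{clip}(\rho))A\big]_+ .$$
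Take the expectation over $s\sim\beta_\pi$, the predecessors' new policies, and $a^i\sim\pi^i(s)$. The first term gives the average gain plus a constant, and the second defines the drift. Under a positive floor, this drift is non-negative and jointly continuous. It is a sum of state-wise terms, each of which vanishes when $\hat\pi(s)$ is near $\pi^i(s)$. There are no constraints, so (R1)–(R3) hold.

### D.2 Proof of Proposition 3

(a) Let $\mathsf K$ be the chain's kernel and $\nu>0$ its stationary law. Fix $x$. By irreducibility, the Poisson equation $\mathbf 1[\,\cdot=x]-\nu(x)=f-\mathsf Kf$ has a solution $f$. Summing over a window,
$$\sum_lh_l\big(\mathbf 1[x_l=x]-\nu(x)\big)=\sum_lh_l\big(f(x_{l+1})-\mathsf Kf(x_l)\big)+\sum_lh_l\big(f(x_l)-f(x_{l+1})\big).$$
The first sum on the right is a weighted sum of bounded martingale differences. By the argument for (14), almost surely it is $o(1)$ on every window. The second is $O(h_{k_j})$ by summation by parts. Thus the steps $h_k$ satisfy (4) with $\Gamma=1$ and $\mu=\nu$.

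By the ergodic theorem, $N_k(x)^{-\vartheta}=(1+o(1))\,\nu(x)^{-\vartheta}h_k$. The count-based steps therefore satisfy (4) with $\Gamma=1$ and $\mu=\nu^{1-\vartheta}$. In both cases, $\alpha_k(x)=O(k^{-\vartheta})$ almost surely.

(b) The probability that $x$ is missed in $jH$ given consecutive iterations is at most $(1-c)^j$. By the Borel–Cantelli lemma, almost surely, for every large $k$, each $x$ is visited among the $O(\log k)$ iterations before $k$. Hence $\alpha_k(x)=O(k^{-\vartheta}\log k)$, and the truncation at $1$ is eventually inactive. The steps of $x$ then telescope, so their sum over a window is $t_j+O(k_j^{-\vartheta}\log k_j)$. This is (4) with $\Gamma=1$ and $\mu\equiv1$. ∎
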